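\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\kl}{kl}

\title{Minimax Optimality of Maximum A Posteriori Inference\\
for Random Dot Product Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cone program of Wu, Palmer, and DeFord, which estimates the
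probability matrix $P$ of a random dot product graph (RDPG) by maximizing a
trace-penalized likelihood. Their consistency theorem concerns a modified
program, and its bound vanishes only under a sparsity condition and a
hypothesis on the random solution. We assume only that $\tr P\le T$. We prove
that the original program has mean squared Hellinger error $O(T^{2/3}/n)$, and
Kullback--Leibler error of the same order once its entries are clipped. A
matching lower bound shows that this is the exact minimax rate for
$2\le T\le n$, a range that runs from bounded degree to dense graphs. For
latent vectors in the unit ball of any dimension, the rate is $n^{-1/3}$. For
incoherent $P$ of rank $d$ with comparable entries and large enough degrees, we
further show that clipping is unnecessary, that the error is $O(d/n)$, and that
every solution has rank $O(d)$. This confirms a conjecture of the same authors
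for such graphs.
\end{abstract}

\noindent\textbf{Key words.} random dot product graph, maximum a posteriori,
conic programming, consistency, minimax rate, low rank

\smallskip
\noindent\textbf{AMS subject classifications.} 62C20, 62F15, 90C22, 05C80

\section{Introduction}
A common way to explain the structure of a network is to give each node a
hidden vector and to let aligned vectors attract edges. The \emph{random dot
product graph} (RDPG) \cite{YS} is the simplest model of this kind: the
probability of an edge is the inner product of the vectors at its ends.

Because the model is linear in the Gram matrix of the vectors, its log
likelihood is concave in that matrix. Wu, Palmer, and DeFord \cite{WPD} used
this to cast maximum \emph{a posteriori} (MAP) inference as a cone program that
needs no knowledge of the latent dimension. The same linearity lets
probabilities approach $0$ and $1$, where the log likelihood is singular. Their
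consistency theorem avoids the singularity by changing the program, and it
gives no information about dense graphs.

In this paper, we show that the unchanged program is consistent and that it
converges at the best rate available to any estimator. We also show that its
solutions have low rank when the true matrix is regular and of low rank.

\subsection{Preliminaries}
Let $\mathcal F$ be the set of positive semidefinite (PSD) matrices
$M\in\RR^{n\times n}$ with $0\le M_{ij}\le1$ for $i\ne j$. Given
$P\in\mathcal F$, we observe the adjacency matrix $A$ of a simple graph whose
entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means
$P_{ij}$. If $P_{ij}=X_i^\top X_j$, then $\tr P=\sum_i\norm{X_i}^2$. This
quantity bounds the average expected degree, and it is at most $n$ when the
$X_i$ lie in the unit ball.

For $p,q\in[0,1]$, put
\[
\kl(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q},\qquad
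h^2(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2 .
\]
Then $h$ is a metric, and
\begin{equation}\label{eq:elem}
h^2(p,q)\le\kl(p\|q)\le\frac{(p-q)^2}{q(1-q)},\qquad h^2(p,q)\le2|p-q|.
\end{equation}
Our losses are the mean Kullback--Leibler (KL) divergence, as in \cite{WPD},
and the mean squared Hellinger distance:
\[
D(P\|M)=\frac1{n(n-1)}\sum_{i\ne j}\kl(P_{ij}\|M_{ij}),\qquad
H^2(P,M)=\frac1{n(n-1)}\sum_{i\ne j}h^2(P_{ij},M_{ij}).
\]
We write $[x]_\tau$ for the point of $[\tau,1-\tau]$ nearest to $x$, and apply
this clipping to matrices entrywise.

Sums over $i\ne j$ run over ordered pairs, and sums over $e$ run over unordered
pairs. The operator, Frobenius, and nuclear norms are $\norm\cdot$,
$\norm\cdot_F$, and $\norm\cdot_*$. The entrywise product is $\circ$. The
letters $K$ and $c$ denote positive constants that may change from line to
line. They are absolute, except in Section~\ref{sec:rank} and
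Appendix~\ref{app:rank}, where they may depend on a parameter $\kappa$.

\subsection{Regularization and MAP estimate}
For $C>0$, the estimator of \cite{WPD} is an optimal solution $P^*$ of
\begin{equation}\tag{REG}\label{reg}
\max_{M\in\mathcal F}\quad
\sum_{i\ne j}\bigl[A_{ij}\log M_{ij}+(1-A_{ij})\log(1-M_{ij})\bigr]-C\tr M .
\end{equation}
Here and below, terms with coefficient zero are omitted. The modified program
(REG-MOD) adds the constraints $1/n\le M_{ij}\le1-1/n$ for $i\ne j$. Both
programs have solutions, since the objective has compact superlevel sets.

\subsection{Related work}
The main theorem of \cite[Section 3.3]{WPD} applies to (REG-MOD) when $P$ is
feasible for that program. With probability $1-\delta$, it bounds $D(P\|P^*)$
by
\begin{equation}\label{eq:old}
\frac{K\,\EE[\tr P^*]\log n}{\delta\sqrt n}+\frac{C\tr P}{n(n-1)}
\end{equation}
plus a fluctuation term. To deduce consistency, the authors assume that
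$T=\tr P$ is comparable to the average degree, and they impose a condition on
the number of entries of $P^*$ equal to $1/n$. The resulting bound is of order
at least $Tn^{-3/4}\sqrt{\log n}$. They leave open KL consistency and spectral
norm consistency for \eqref{reg}. They also conjecture that with high
probability the rank of $P^*$ can be reduced to order $\log n$.

Their method comes from one-bit matrix completion \cite{DPBW}, where the bounds
deteriorate as probabilities approach $0$ or $1$. Squared error does not have
this difficulty. Singular value thresholding attains the optimal mean squared
error $n^{-1/2}$ for PSD matrices with bounded entries \cite{Cha}. Clipping
that estimator and using \eqref{eq:elem} gives KL error $n^{-1/4}$.

The exponent $2/3$ is known in a related problem with a single unknown vector.
In sequential prediction of $n$ bits with probabilities $|\ip w{x_t}|$, where
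the $x_t$ are observed and all vectors lie in a Hilbert ball, the minimax
regret under logarithmic loss is $n^{2/3}$ up to logarithmic factors
\cite{BFR,WHGS}. Those upper bounds come from coverings and do not concern
penalized likelihood. Our lower bound shares with \cite{WHGS} the use of
coordinate vectors to create many small probabilities.

When the dimension is known, spectral embeddings \cite{Ath} and their one-step
refinements \cite{XX} are well understood, and there is a general theory of
nonconvex factorized estimators \cite{CX}. For convex estimators with a
\emph{quadratic} loss, rank bounds appear in \cite{KLT}, and entrywise bounds
were obtained by leave-one-out analysis in \cite{CCFMY}. We borrow the
leave-one-out principle. We apply it directly to the convex program and its
dual variable, whereas \cite{CCFMY} passes through a nonconvex problem.

\subsection{Main contributions}
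Our main result, Theorem~\ref{thm:main}, is a consistency bound that holds for
every $P\in\mathcal F$ with probability $1-O(n^{-10})$. It replaces the rate
$Tn^{-3/4}\sqrt{\log n}$ by $T^{2/3}/n$. It applies to the original program,
makes no assumption on $P^*$, and gives consistency whenever $T=o(n^{3/2})$.
For (REG-MOD) without clipping, which is exactly the setting of \eqref{eq:old},
it gives $T^{2/3}\log(eT)/n$.

Theorem~\ref{thm:lower} shows that no estimator improves on $T^{2/3}/n$ by more
than a constant factor when $2\le T\le n$. To our knowledge, this minimax rate
was not previously known.

Theorem~\ref{thm:rank} answers the three open questions above for regular RDPGs
of low dimension, down to degrees of order $\log n$. Section~\ref{sec:opt}
develops the deterministic tools, and Section~\ref{sec:main} presents the three
theorems. The longer arguments are given in the appendices.

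\section{Optimality conditions}\label{sec:opt}
The analysis in \cite{WPD} compares the objective values at $P^*$ and $P$. We
use the derivative at $P^*$ instead, as is customary for mixture likelihoods
\cite{Lin}. This replaces the logarithm of the likelihood ratio by the ratio
itself, which penalizes underestimation much more heavily.

\begin{lemma}\label{lem:first}
Let $P^*$ solve \eqref{reg} or (REG-MOD), and let $P$ be feasible for the same
program. Almost surely,
\[
\sum_{i\ne j}\Bigl[A_{ij}\Bigl(\frac{P_{ij}}{P^*_{ij}}-1\Bigr)
+(1-A_{ij})\Bigl(\frac{1-P_{ij}}{1-P^*_{ij}}-1\Bigr)\Bigr]
\le C(\tr P-\tr P^*).
\]
\end{lemma}
\begin{proof}
The objective is almost surely finite at $P$, and hence at $P^*$. Its right
derivative at $t=0$ along the feasible segment $P^*+t(P-P^*)$ is nonpositive.
This is the stated inequality.
\end{proof}

The gain is large enough that we can discard the singular part of the ratio and
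still control the KL divergence.

\begin{definition}
Fix $0<\tau\le1/2$. For $p<\tau$, let $\psi_p\equiv-1$ on $[0,1]$. For
$\tau\le p\le1$, call $k=\lfloor\log_2(p/\tau)\rfloor$ the \emph{level} of $p$,
put $s=k+2$, and let
\[
\psi_p(x)=\begin{cases}p/x-1,& p/s\le x\le1,\\
2s-s^2x/p-1,&0\le x<p/s.\end{cases}
\]
\end{definition}

\begin{lemma}\label{lem:psi}
The functions $\psi_p$ have the following properties.
\begin{enumerate}
\item[(a)] $\psi_p(x)\le p/x-1$ for $x>0$.
\item[(b)] If $p\ge\tau$ has level $k$, then $\psi_p(p)=0$,
$|\psi_p|\le2(k+2)$, and $\psi_p$ is Lipschitz with constant
$w_k=(k+2)^2/(2^k\tau)$.
\item[(c)] For all $p,x\in[0,1]$,
\[
\kl(p\|[x]_\tau)\le4\bigl[p\,\psi_p(x)+(1-p)\,\psi_{1-p}(1-x)\bigr]+18\tau .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $p\ge\tau$, the linear piece of $\psi_p$ is the tangent at $p/s$ to the
convex function $p/x-1$. This gives (a) and (b), and (a) is trivial for
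$p<\tau$.

For (c), put $y=[x]_\tau$, $\chi=p\psi_p(x)+x-p$, and
$\delta(p,y)=p\log(p/y)-p+y$. We claim that
\begin{equation}\label{eq:half}
\delta(p,y)\le4\chi+9\tau .
\end{equation}
\begin{itemize}
\item If $p<\tau$, then $\chi=x-2p$ and
$\delta(p,y)\le y\le x+\tau\le4\chi+9\tau$.
\item If $p\ge\tau$ and $x<p/s$, then $\tau\le y\le p$, so
$\delta(p,y)\le p\log(p/\tau)\le ps$. On this range $\chi$ decreases in $x$, so
$\chi\ge p(s-1)^2/s\ge ps/4$.
\item If $p\ge\tau$ and $x\ge p/s$, then $\chi=(p-x)^2/x\ge\delta(p,x)$,
because $\log u\le u-1$. When $y$ lies between $p$ and $x$, we have
$\delta(p,y)\le\delta(p,x)$. Otherwise $y=1-\tau<p$, and
$\delta(p,y)\le(p-y)^2/y\le\tau$.
\end{itemize}
Add \eqref{eq:half} to the same inequality for $(1-p,1-x)$. The linear terms
cancel, and (c) follows.
\end{proof}

\section{Main results}\label{sec:main}

\subsection{Consistency guarantees}
Our first bound involves $P$ only through its trace.

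\begin{theorem}\label{thm:main}
There are absolute constants $K_0,K$ with the following property. Let
$P\in\mathcal F$, $1/n\le\tau\le1/2$, and $C\ge K_0\sqrt{n/\tau}$. Put
\[
R=\tau+\frac{C\tr P}{n^2}.
\]
With probability at least $1-Kn^{-10}$, the following statements hold.
\begin{enumerate}
\item[(i)] Every solution of \eqref{reg} satisfies
$H^2(P,P^*)\le KR$ and $D(P\|[P^*]_\tau)\le KR$.
\item[(ii)] If $P$ is feasible for (REG-MOD), every solution of that program
satisfies $D(P\|P^*)\le KR\log(en\tau)$.
\end{enumerate}
The same bounds hold in expectation.
\end{theorem}

The probabilistic input is the following uniform estimate, which is proved in
Appendix~\ref{app:cons}.

\begin{proposition}\label{prop:dev}
Under the hypotheses of Theorem~\ref{thm:main}, with probability at least
$1-Kn^{-10}$, every $M\in\mathcal F$ satisfies
\[
\sum_{i\ne j}(P_{ij}-A_{ij})
\bigl[\psi_{P_{ij}}(M_{ij})-\psi_{1-P_{ij}}(1-M_{ij})\bigr]
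\le C(\tr M+\tr P)+Kn^2\tau .
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For either program, Lemmas~\ref{lem:first} and~\ref{lem:psi}(a) give
\[
\sum_{i\ne j}\bigl[A_{ij}\psi_{P_{ij}}(P^*_{ij})
+(1-A_{ij})\psi_{1-P_{ij}}(1-P^*_{ij})\bigr]\le C(\tr P-\tr P^*).
\]
Add Proposition~\ref{prop:dev} with $M=P^*$. The trace of $P^*$ cancels, and we
obtain
\[
\sum_{i\ne j}\bigl[P_{ij}\psi_{P_{ij}}(P^*_{ij})
+(1-P_{ij})\psi_{1-P_{ij}}(1-P^*_{ij})\bigr]\le2C\tr P+Kn^2\tau .
\]
By Lemma~\ref{lem:psi}(c), $D(P\|[P^*]_\tau)\le KR$. The triangle inequality
and \eqref{eq:elem} give $h^2(p,x)\le2\kl(p\|[x]_\tau)+4\tau$, which completes
(i).

For (ii), let $1/n\le x<\tau$. Then
$\kl(p\|x)\le\kl(p\|\tau)+p\log(n\tau)$, while
$p\le2\tau+2(\sqrt p-\sqrt\tau)^2\le2\tau+2\kl(p\|\tau)$. The case $x>1-\tau$
is symmetric. Hence
\[
D(P\|P^*)\le(1+2\log(n\tau))\bigl(D(P\|[P^*]_\tau)+\tau\bigr).
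\]
Finally, all three losses are at most $2+\log n$, and $R\ge1/n$. The bounds in
expectation follow.
\end{proof}

Balancing the two terms of $R$ gives the rate.

\begin{corollary}\label{cor:rate}
Suppose $\tr P\le T$, where $1\le T\le(n/2)^{3/2}$. Take $C=K_0nT^{-1/3}$ and
$\tau=T^{2/3}/n$. Then solutions of \eqref{reg} satisfy
\[
H^2(P,P^*)+D(P\|[P^*]_\tau)\le K\,\frac{T^{2/3}}n ,
\]
both in expectation and with probability at least $1-Kn^{-10}$.
\end{corollary}

In particular, the single choice $C=K_0n^{2/3}$ gives error $O(n^{-1/3})$ for
all latent vectors in the unit ball, whatever their dimension.

\begin{remark}\label{rem:disc}
The clipping in (i) cannot be dropped. Suppose the graph is disconnected.
Setting the entries between components to zero preserves feasibility and the
trace. It strictly increases the likelihood unless those entries already
vanish. So $P^*$ is block diagonal, and $D(P\|P^*)=\infty$ if $P$ has positive
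entries.
\end{remark}

\subsection{Minimax lower bound}
We now show that Corollary~\ref{cor:rate} is sharp. In the hard instances, the
edges between two halves of the graph are rare, and their probabilities depend
on about $T^{2/3}$ latent coordinates. Let $\mathcal P_T$ be the set of PSD
matrices all of whose entries lie in $[1/n,\min(T/n,1/2)]$. These matrices have
trace at most $T$ and are feasible for (REG-MOD).

\begin{theorem}\label{thm:lower}
Let $n\ge8$ and $2\le T\le n$. Every estimator $\widehat P$ with off-diagonal
entries in $[0,1]$ satisfies
\[
\sup_{P\in\mathcal P_T}\EE D(P\|\widehat P)\ge
\sup_{P\in\mathcal P_T}\EE H^2(P,\widehat P)\ge c\,\frac{T^{2/3}}n .
\]
Hence the minimax risk over $\{P\in\mathcal F:\tr P\le T\}$ is of exact order
$T^{2/3}/n$ for both losses.
\end{theorem}
\begin{proof}
The first inequality follows from \eqref{eq:elem}. For the second we use
Assouad's method. Put
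\[
r=\lfloor T^{2/3}\rfloor,\qquad q=\Bigl\lfloor\frac n{2r}\Bigr\rfloor,\qquad
a=\frac T{12n},\qquad b=\frac a{\sqrt r}.
\]
Then $T^{2/3}/2\le r\le n/2$ and $n/4\le rq\le n/2$. Choose disjoint sets
$U_1,\dots,U_r$ of $q$ nodes each, and let $L$ consist of the remaining nodes.
For $\sigma\in\{0,1\}^{L\times r}$ with rows $\sigma_i$, let $P^\sigma$ be the
Gram matrix of the vectors
\[
X_i=\bigl(n^{-1/2},\sqrt a,\sqrt{a/r}\,\sigma_i\bigr)\quad(i\in L),\qquad
X_j=\bigl(n^{-1/2},0,\sqrt a\,e_k\bigr)\quad(j\in U_k).
\]
Its entries lie in $[1/n,1/n+2a]$, so $P^\sigma\in\mathcal P_T$. For $i\in L$
and $j\in U_k$, we have $P^\sigma_{ij}=1/n+b\sigma_{ik}$.

Flipping $\sigma_{ik}$ changes $q$ edge probabilities by $b$. It also changes
at most $n$ probabilities inside $L$. These lie in $[a,1/2]$ and move by at
most $a/r$. Squared Hellinger distance is subadditive over independent
coordinates. By \eqref{eq:elem}, its value between the two laws of $A$ is
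therefore at most
\[
2qb+\frac{2na}{r^2}\le\frac{3na}{r^{3/2}}=\frac T{4r^{3/2}}\le2^{-1/2}.
\]
So their total variation distance is at most $2^{-1/4}$.

Let $\theta=\sqrt{1/n+b}-\sqrt{1/n}$. Since $b\ge T^{2/3}/(12n)\ge1/(12n)$, we
have
\[
\theta^2\ge\frac{b^2}{4(b+1/n)}\ge\frac b{52}.
\]
Fix $i\in L$ and $j\in U_k$. Whatever the value of $\widehat P_{ij}$, the
losses $h^2(P^\sigma_{ij},\widehat P_{ij})$ for the two values of $\sigma_{ik}$
sum to at least $\theta^2/2$. For uniformly random $\sigma$, the expected loss
at $(i,j)$ is thus at least $(1-2^{-1/4})\theta^2/4$. There are at least
$n^2/8$ such pairs, and summing over them proves the bound.
\end{proof}

\subsection{Rank of optimal solutions}\label{sec:rank}
No general rank bound is possible. If every $P_{ij}=1/n$, the graph has order
$n$ isolated edges with high probability. Remark~\ref{rem:disc} then forces
$\rank P^*$ to be of order $n$ for every $C$. We therefore restrict to a
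standard class of matrices.

\begin{definition}
Let $\kappa\ge2$ and $0<\rho\le1-1/\kappa$. A PSD matrix $P$ of rank $d$ is
\emph{$(\kappa,\rho)$-regular} if $\rho/\kappa\le P_{ij}\le\rho$ for all $i,j$,
and the orthogonal projector $\Pi$ onto its range satisfies
$\Pi_{ii}\le\kappa d/n$ for all $i$.
\end{definition}

The second condition holds, for example, if the smallest nonzero eigenvalue of
$P$ is at least $n\rho/(\kappa d)$.

\begin{theorem}\label{thm:rank}
For each $\kappa\ge2$ there are $\eps_0,K>0$ with the following property. Let
$P$ be $(\kappa,\rho)$-regular of rank $d$, and suppose that
\begin{equation}\label{eq:eps}
\eps:=\frac{Cd^2}n+\frac n{C^2\rho}+\frac{d\log n}{C\rho}\le\eps_0 .
\end{equation}
With probability at least $1-Kn^{-10}$, every solution of \eqref{reg} satisfies
\begin{gather*}
\rank P^*\le Kd,\qquad \max_{i,j}|P^*_{ij}-P_{ij}|\le K\rho\eps,\\
\norm{P^*-P}\le\norm{P^*-P}_F\le KC\rho\sqrt d,\qquad
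D(P\|P^*)\le\frac{KC^2\rho d}{n^2}.
\end{gather*}
\end{theorem}

The proof is in Appendix~\ref{app:rank}. We first replace the logarithms by
functions without singularities. The dual variable of the new program has only
$O(d)$ small eigenvalues, which bounds the rank. After one node is deleted, the
same fact confines that node's column to a neighborhood of a low-dimensional
subspace that is independent of its edges. This yields the entrywise bound,
which in turn shows that the replacement did not change the solutions.

\begin{corollary}
There are $K_1,K_2$, depending only on $\kappa$, with the following property.
Let $P$ be $(\kappa,\rho)$-regular of rank $d$, let
$n\rho\ge K_2(d^4+d^2\log^2n)$, and take $C=K_1\sqrt{n/\rho}$. With probability
at least $1-Kn^{-10}$, every solution of \eqref{reg} satisfies
\[
D(P\|P^*)\le\frac{Kd}n,\qquad
\frac{\norm{P^*-P}}{\norm P}\le K\sqrt{\frac d{n\rho}},\qquad
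\rank P^*\le Kd .
\]
\end{corollary}
\begin{proof}
Choose $K_1$ and then $K_2$ large enough that \eqref{eq:eps} holds, and note
that $\norm P\ge n\rho/\kappa$.
\end{proof}

\begin{remark}
For bounded $d$, condition \eqref{eq:eps} can be met as soon as
$n\rho\ge K\log n$, by taking $C$ to be a small multiple of $n$. This order is
necessary for a finite KL bound. Indeed, an Erd\H{o}s--R\'enyi graph with
$n\rho\le\frac12\log n$ is disconnected with high probability, and
Remark~\ref{rem:disc} applies.
\end{remark}

\section{Conclusions}
The MAP cone program is minimax optimal for RDPGs of unrestricted dimension,
from bounded degree to the dense regime. For regular low-dimensional models, it
attains the parametric order $d/n$ and returns a matrix of rank $O(d)$.

Several questions remain. Our choices of $C$ use a bound on $\tr P$ or the
value of $\rho$, and we have not analyzed the cross validation procedure of
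\cite{WPD}. Our lower bound does not cover $n<T\le n^{3/2}$. Finally,
Theorem~\ref{thm:rank} does not say when the rank of $P^*$ is exactly $d$.

\appendix
\section{Proofs of consistency results}\label{app:cons}
Throughout, $\xi_e$ are independent uniform signs, and $\xi$ is the symmetric
matrix they form. We use the Chernoff bound in the following form: a sum $Y$ of
independent Bernoulli variables satisfies
\begin{equation}\label{eq:chernoff}
\PP[Y\ge t]\le2^{-t}\qquad\text{for }t\ge6\,\EE Y .
\end{equation}
We also use a theorem of Le, Levina, and Vershynin, which extends the trimming
method of Feige and Ofek \cite{FO}.

\begin{theorem}[{\cite[Theorem 2.1]{LLV}}]\label{thm:llv}
Let $B$ be the adjacency matrix of a graph with independent edges of
probabilities $p_e$. Let $\Delta_0=n\max_ep_e$ and $r\ge1$. With probability at
least $1-n^{-r}$, the following holds. Choose any set of at most $10n/\Delta_0$
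vertices and reduce the weights of their edges arbitrarily. If the resulting
matrix $B'$ has maximum degree $\Delta'$, then
$\norm{B'-\EE B}\le Kr^{3/2}(\sqrt{\Delta_0}+\sqrt{\Delta'})$.
\end{theorem}

\begin{lemma}\label{lem:trim}
Let $B$ have independent edges of probabilities at most $\Delta/n$, where
$\Delta\ge2$. Form $\widetilde B$ by deleting every edge that meets a vertex of
degree greater than $20\Delta$. With probability at least $1-Kn^{-14}$, at most
$20n/\Delta$ edges are deleted and $\norm{\xi\circ\widetilde B}\le K\sqrt\Delta$.
\end{lemma}
\begin{proof}
Let $m=\lceil n/\Delta^2\rceil$. There are at most
$(e\Delta^2)^m\le2^{5m\Delta}$ sets of $m$ vertices, and
$m\Delta\ge\max(\Delta,n/\Delta)\ge\sqrt n$. By \eqref{eq:chernoff}, outside an
event of probability $2^{-5\sqrt n}$, each such set meets fewer than
$10m\Delta$ edges.

Any $m$ vertices of degree greater than $20\Delta$ would meet more than
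$10m\Delta$ edges. So there are at most $m-1<n/\Delta^2$ such vertices. If
there is at least one, then $m\le2n/\Delta^2$, and fewer than
$10m\Delta\le20n/\Delta$ edges are deleted.

Write $\xi\circ B=B^+-B^-$, splitting the edges by sign. Each of $B^\pm$ has
independent edges and mean $\frac12\EE B$. Apply Theorem~\ref{thm:llv} with
$r=14$ to both, deleting the edges at the vertices above, and subtract.
\end{proof}

Next we record a form of the contraction principle \cite[Theorem 4.12]{LT} that
allows an offset.

\begin{lemma}\label{lem:contr}
Let $u_e,t_e$ be bounded functions on a set, and let $f$ be bounded above.
Suppose that $|u_e|\le|t_e|$ and $|u_e(M)-u_e(M')|\le|t_e(M)-t_e(M')|$ for all
$e,M,M'$. Then for every nondecreasing convex $\Phi$,
\[
\EE\,\Phi\Bigl(\sup\Bigl\{f+\sum_e\xi_eu_e\Bigr\}\Bigr)\le
\EE\,\Phi\Bigl(\sup\Bigl\{f+\sum_e\xi_et_e\Bigr\}\Bigr).
\]
\end{lemma}
\begin{proof}
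By conditioning on the other signs, it suffices to treat a single term. Let
$x_\pm=\sup(f\pm u)$ and $y_\pm=\sup(f\pm t)$. Then
$\max(x_+,x_-)=\sup(f+|u|)\le\max(y_+,y_-)$, and
\[
x_++x_-=\sup_{M,M'}\bigl\{f(M)+f(M')+|u(M)-u(M')|\bigr\}\le y_++y_- .
\]
Thus $(y_+,y_-)$ weakly majorizes $(x_+,x_-)$, which implies
$\Phi(x_+)+\Phi(x_-)\le\Phi(y_+)+\Phi(y_-)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dev}]
As in \cite{DPBW,WPD}, we symmetrize and contract. The difference is that each
level has its own Lipschitz constant and is trimmed separately.

Let $(B_e,p_e,x_e)$ denote either $(A_e,P_e,M_e)$ for all $e$, or
$(1-A_e,1-P_e,1-M_e)$ for all $e$. Put $\Omega(M)=\frac C2(\tr M+\tr P)$. It
suffices to show in each case that, with probability at least $1-Kn^{-10}$,
\begin{equation}\label{eq:goal}
\sup_{M\in\mathcal F}\Bigl\{2\sum_e(p_e-B_e)\psi_{p_e}(x_e)-\Omega(M)\Bigr\}
\le Kn^2\tau .
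\end{equation}
The pairs with $p_e<\tau$ contribute at most $2\sum_{p_e<\tau}B_e$. By
\eqref{eq:chernoff}, this is at most $6n^2\tau$ outside an event of probability
$2^{-3n}$. From now on, sums include only pairs with $p_e\ge\tau$, and $Z$
denotes the corresponding supremum in \eqref{eq:goal}.

Let $\Phi$ be nondecreasing and convex. By Jensen's inequality, we may replace
the coefficient $p_e-B_e$ by $B'_e-B_e$, where $B'$ is an independent copy of
$B$. We may then insert random signs and separate $B'$ from $B$ by convexity.
This gives
\begin{equation}\label{eq:sym}
\EE\,\Phi(Z)\le\EE\,\Phi\Bigl(\sup_{M\in\mathcal F}
\Bigl\{4\sum_e\xi_eB_e\psi_{p_e}(x_e)-\Omega(M)\Bigr\}\Bigr).
\end{equation}

Let $B^{(k)}$ consist of the edges of $B$ for which $p_e$ has level $k$, where
$0\le k\le\log_2n$. Trim $B^{(k)}$ as in Lemma~\ref{lem:trim}, with
$\Delta_k=2^{k+1}n\tau\ge2^{k+1}$, and let $b_k$ be the number of deleted edges.
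Define
\[
U=8\sum_k(k+2)b_k,\qquad W=\sum_kw_k\,\xi\circ\widetilde B^{(k)} .
\]
The trimming depends on $B$ but not on $\xi$, so we condition on $B$. By
Lemma~\ref{lem:psi}(b), the deleted edges contribute at most $U$ to the sum in
\eqref{eq:sym}. For a remaining edge of level $k$, the same lemma lets us apply
Lemma~\ref{lem:contr} with $u_e=4\psi_{p_e}(x_e)$ and $t_e=4w_k(M_e-P_e)$.
Hence
\[
\EE\,\Phi(Z)\le\EE\,\Phi(Z'),\qquad
Z'=U+\sup_{M\in\mathcal F}\bigl\{2\ip W{M-P}-\Omega(M)\bigr\}.
\]

With probability at least $1-Kn^{-13}$, the conclusion of Lemma~\ref{lem:trim}
holds at every level. In that case
\[
U\le160\,n\sum_{k\ge0}\frac{k+2}{2^{k+1}}=480\,n,\qquad
\norm W\le K\sqrt{\frac n\tau}\sum_{k\ge0}\frac{(k+2)^2}{2^{k/2}}\le\frac C4,
\]
provided $K_0$ is large enough. Since $\norm{M-P}_*\le\tr M+\tr P$, it follows
that $Z'\le480n$.

On the exceptional event we still have $Z'\le Kn^3$, because $w_k\le Kn$ and
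$|M_e-P_e|\le1$. Taking $\Phi(z)=\max(z-480n,0)$ gives
$\EE\,\Phi(Z)\le Kn^{-10}$. By Markov's inequality,
$\PP[Z>480n+1]\le Kn^{-10}$. Since $n\le n^2\tau$, this proves \eqref{eq:goal}.
\end{proof}

\section{Proofs of rank and entrywise bounds}\label{app:rank}
We assume the hypotheses of Theorem~\ref{thm:rank}, with $\eps_0$ sufficiently
small in terms of $\kappa$. Condition \eqref{eq:eps} implies
\begin{equation}\label{eq:conseq}
C\ge\sqrt{n/(\rho\eps_0)}\ge1,\qquad n\rho\ge\eps_0^{-2}\log n,\qquad
d/n\le\eps_0 .
\end{equation}

\subsection{An auxiliary program}
Let $\mathcal I=[\frac\rho{2\kappa},\rho+\frac\rho{2\kappa}]$ and
$\mathcal J=[-2\rho,2\rho]$. Put $f_1(x)=\log x$ and $f_0(x)=\log(1-x)$ on
$\mathcal I$. Extend both to $C^2$ functions on $\RR$ whose second derivatives
are constant on each side of $\mathcal I$. On $\mathcal J$,
\[
c\rho^{-2}\le-f_1''\le K\rho^{-2},\qquad1\le-f_0''\le K,\qquad
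|f_1'|\le K/\rho,\qquad|f_0'|\le K .
\]
Define $\ell_{ij}=A_{ij}f_1+(1-A_{ij})f_0$, $\bar\ell_{ij}=\EE\,\ell_{ij}$,
$\phi=f_1'-f_0'$, and $E=A-\EE A$. Then
\begin{equation}\label{eq:curv}
\ell'_{ij}=\bar\ell'_{ij}+E_{ij}\phi,\qquad\bar\ell'_{ij}(P_{ij})=0,\qquad
c/\rho\le-\bar\ell''_{ij}\le K/\rho .
\end{equation}
For a node set $S$, the auxiliary program maximizes the concave function
\[
F_S(M)=\sum_{j\ne k\in S}\ell_{jk}(M_{jk})-C\tr M\quad\text{over}\quad
\mathcal K_S=\{M\in\RR^{S\times S}:M\succeq0,\ M_{jj}\le2\rho\ \forall j\}.
\]
All entries of a matrix in $\mathcal K_S$ lie in $\mathcal J$. We omit the
subscript when $S$ contains every node.

We first bound the noise in the gradient, uniformly over the feasible set. The
proof uses two published inequalities.
\begin{itemize}
\item \emph{Vector contraction} \cite{Mau}. Let $\alpha_e$ be real functions
and $\beta_e$ be $\RR^2$-valued functions on a countable set, with
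$|\alpha_e(s)-\alpha_e(s')|\le\norm{\beta_e(s)-\beta_e(s')}$. Then
$\EE\sup\sum_e\xi_e\alpha_e\le\sqrt2\,\EE\sup\sum_e(\xi_e\beta_{e1}+\xi'_e\beta_{e2})$,
where $\xi'$ is an independent copy of $\xi$.
\item \emph{Convex concentration} \cite[Theorem 6.10]{BLM}. If $f$ is a convex
$L$-Lipschitz function of independent $[0,1]$-valued variables, then
$\PP[f>\EE f+t]\le e^{-t^2/(2L^2)}$.
\end{itemize}

\begin{lemma}\label{lem:noise}
With probability at least $1-Kn^{-10}$, all degrees are at most $20n\rho$, and
\[
\sup_{M\in\mathcal K}\norm{E\circ\phi(M)}\le K\sqrt{n/\rho},
\]
where $\phi$ is applied entrywise.
\end{lemma}
\begin{proof}
By \eqref{eq:chernoff} and \eqref{eq:conseq}, the degree bound fails with
probability at most $n^{-12}$. Lemma~\ref{lem:trim} with $\Delta=n\rho$ then
gives $\EE\norm{\xi\circ A}\le K\sqrt{n\rho}$.

The function $\varphi(s)=\rho\phi(\rho s)$ and its derivative are bounded by
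$K$ on $[-2,2]$. On the double cone $|b|\le2|a|$, define
$\Psi(a,b)=a\varphi(b/a)$, with $\Psi(0,0)=0$. Its partial derivatives are
bounded on each convex half of the cone. For points in opposite halves,
$|\Psi(a,b)-\Psi(a',b')|\le K(|a|+|a'|)=K|a-a'|$. So $\Psi$ is $K$-Lipschitz.

For a unit vector $u$ and $M\in\mathcal K$,
\begin{equation}\label{eq:persp}
\rho\,u^\top(E\circ\phi(M))u
=\sum_{j\ne k}E_{jk}\Psi\bigl(u_ju_k,\;u_ju_kM_{jk}/\rho\bigr).
\end{equation}
Let $Y_+$ and $Y_-$ be the suprema over $(u,M)$ of \eqref{eq:persp} and of its
negative. Both are nonnegative, since $u$ may be a coordinate vector. By
continuity, both can be computed over a countable dense set. The matrices
$uu^\top$ and $uu^\top\circ M/\rho$ are PSD with trace at most $2$.
Symmetrization, followed by vector contraction conditionally on $A$, gives
\[
\EE Y_\pm\le K\,\EE\sup_{u,M}\bigl\{\ip{\xi\circ A}{uu^\top}
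+\ip{\xi'\circ A}{uu^\top\circ M/\rho}\bigr\}
\le K\,\EE\norm{\xi\circ A}\le K\sqrt{n\rho}.
\]
Now $\rho\sup_M\norm{E\circ\phi(M)}=\max(Y_+,Y_-)$ has mean at most
$K\sqrt{n\rho}$. It is a convex $K$-Lipschitz function of $(A_e)$, since
$|\rho\phi|\le K$. Convex concentration with $t=K\sqrt{\log n}$ completes the
proof.
\end{proof}

\subsection{The dual variable}
For each $S$, fix a maximizer $M^S$ of $F_S$. Let $G^S$ have off-diagonal
entries $\ell'_{jk}(M^S_{jk})$ and zero diagonal. The matrix $\rho I$ is
strictly feasible, so the KKT conditions provide a diagonal $\Lambda^S\succeq0$
such that
\begin{equation}\label{eq:kkt}
Q^S:=CI+\Lambda^S-G^S\succeq0,\qquad Q^SM^S=0,\qquad
\Lambda^S_{jj}(2\rho-M^S_{jj})=0 .
\end{equation}
We make these choices as functions of the edges inside $S$ only. Let $V^S$ be
the span of the eigenvectors of $Q^S$ with eigenvalue less than $C/2$, and let
$N^S$ be the orthogonal projector onto $(V^S)^\perp$. Write $P_S$ for the
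principal submatrix of $P$ on $S$. The eigenvalue count below is a matrix
analogue of the usual bound on the support of the Lasso \cite{BRT}.

\begin{lemma}\label{lem:dual}
On the event of Lemma~\ref{lem:noise}, every $S$ satisfies
\begin{equation}\label{eq:good}
\norm{M^S-P_S}_F\le KC\rho\sqrt d,\qquad\rank M^S\le\dim V^S\le Kd .
\end{equation}
Moreover,
\begin{equation}\label{eq:gap}
F_S(M')-F_S(M^S)\le-\tfrac C2\ip{N^S}{M'}\qquad\text{for all }M'\in\mathcal K_S .
\end{equation}
\end{lemma}
\begin{proof}
We drop the superscript $S$. Put $\Gamma=M-P_S$, and let $\bar G$ have
off-diagonal entries $\bar\ell'_{jk}(M_{jk})$ and zero diagonal. Padding $M$
with zeros, we get $\norm{G-\bar G}\le K\sqrt{n/\rho}$ from
Lemma~\ref{lem:noise}.

Since $P_S$ is feasible, $\ip{G-CI}\Gamma\ge0$. By \eqref{eq:curv},
$\ip{\bar G}\Gamma\le-\frac c\rho\sum_{j\ne k}\Gamma_{jk}^2$. Also
$\sum_j\Gamma_{jj}^2\le2\rho\sum_j|\Gamma_{jj}|\le2\rho\norm\Gamma_*$.
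Combining these facts with \eqref{eq:conseq},
\[
\frac c\rho\norm\Gamma_F^2+C\tr\Gamma
\le\bigl(K\sqrt{n/\rho}+2c\bigr)\norm\Gamma_*\le C\norm\Gamma_* .
\]
The quadratic form of $\Gamma$ is nonnegative on the kernel of $P_S$, so
$\Gamma$ has at most $d$ negative eigenvalues. Hence
$\norm\Gamma_*-\tr\Gamma\le2\sqrt d\,\norm\Gamma_F$, and the first bound in
\eqref{eq:good} follows.

By \eqref{eq:curv}, $\norm{\bar G}_F\le K\norm\Gamma_F/\rho\le KC\sqrt d$. So
$\bar G$ has at most $Kd$ eigenvalues greater than $C/4$. Since
$\norm{G-\bar G}\le C/4$ and $\Lambda\succeq0$, we have
$Q\succeq\frac34CI-\bar G$. Therefore $\dim V\le Kd$. The range of $M$ lies in
$\ker Q\subseteq V$, which completes \eqref{eq:good}.

Finally, concavity and \eqref{eq:kkt} give
\[
F_S(M')-F_S(M)\le\ip{\Lambda-Q}{M'-M}\le-\ip Q{M'},
\]
and $Q\succeq\frac C2N$. This proves \eqref{eq:gap}.
\end{proof}

The proof is deterministic, so \eqref{eq:good} holds for every choice of
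maximizer.

\subsection{Deleting one node}
\begin{lemma}\label{lem:loo}
With probability at least $1-Kn^{-10}$, the following holds for every maximizer
$M$ of $F$ and every node $i$. With $\Gamma=M-P$,
\begin{equation}\label{eq:row}
\frac c\rho\norm{\Gamma e_i}^2+C\,\Gamma_{ii}\le KC\rho\eps .
\end{equation}
\end{lemma}
\begin{proof}
Fix $i$, and let $S$ contain all other nodes. Condition on the edges inside
$S$. These determine $M^S$ and $V^S$, and we need only consider outcomes for
which \eqref{eq:good} holds for this $S$. Put $p=(P_{ij})_{j\in S}$ and
\[
g(v)=\sum_{j\in S}\bigl[\ell_{ij}(v_j)-\ell_{ij}(p_j)\bigr],\qquad
v\in\mathcal J^S .
\]

\emph{Step 1: a competitor.} By \eqref{eq:conseq}, $\Pi_{ii}\le1/2$. Let
$w=(\Pi_{ji}/(1-\Pi_{ii}))_{j\in S}$. The identity $Pe_i=P\Pi e_i$ gives
$p=P_Sw$ and $P_{ii}=w^\top P_Sw$. Also $\norm w^2\le4\Pi_{ii}\le4\kappa d/n$.
Listing node $i$ last, define
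\[
v^0=M^Sw,\qquad
M^0=\begin{pmatrix}M^S&v^0\\(v^0)^\top&w^\top M^Sw\end{pmatrix}\succeq0 .
\]
By \eqref{eq:good},
\begin{equation}\label{eq:comp}
|M^0_{ii}-P_{ii}|\le\frac{KC\rho d^{3/2}}n\le K\rho\eps,\qquad
\frac{\norm{v^0-p}^2}\rho\le\frac{KC^2\rho d^2}n\le KC\rho\eps .
\end{equation}
In particular $M^0\in\mathcal K$, and so $v^0\in\mathcal J^S$.

\emph{Step 2: concentration of $g$.} Fix $v\in\mathcal J^S$. By
\eqref{eq:curv}, $\EE g(v)$ lies between $-K\norm{v-p}^2/\rho$ and
$-c\norm{v-p}^2/\rho$. The centered summands are $E_{ij}\int_{p_j}^{v_j}\phi$.
They are independent and bounded by $K$, and their total variance is at most
$K\norm{v-p}^2/\rho$. By Bernstein's inequality and the AM--GM inequality, with
probability at least $1-2e^{-t}$,
\begin{equation}\label{eq:bern}
-\frac K\rho\norm{v-p}^2-Kt\le g(v)\le-\frac c\rho\norm{v-p}^2+Kt .
\end{equation}

Take a $(\rho/\sqrt n)$-net of the ball of radius $2\rho\sqrt n$ in $V^S$, of
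size at most $(5n)^{Kd}$. Let $\mathcal N$ be its projection onto the cube
$\mathcal J^S$. Projection onto the cube is nonexpansive, so each
$v\in\mathcal J^S$ is within $\norm{N^Sv}+\rho/\sqrt n$ of $\mathcal N$. The
set $\mathcal N\cup\{v^0\}$ does not depend on the edges at $i$. With
conditional probability at least $1-n^{-12}$, \eqref{eq:bern} therefore holds
on this whole set with $t=Kd\log n$. Note that $d\log n\le C\rho\eps$.

Intersect this event with that of Lemma~\ref{lem:noise}. Node $i$ has degree at
most $20n\rho$, so both $g$ and $\norm{v-p}^2/\rho$ are
$K\sqrt{n/\rho}$-Lipschitz on $\mathcal J^S$. Using \eqref{eq:comp}, we obtain
$g(v^0)\ge-KC\rho\eps$ and
\begin{equation}\label{eq:unif}
g(v)\le-\frac c\rho\norm{v-p}^2+K\sqrt{n/\rho}\,\norm{N^Sv}+KC\rho\eps
\qquad\text{for all }v\in\mathcal J^S .
\end{equation}

\emph{Step 3: comparison.} Let $M$ maximize $F$. Let $M'$ be its principal
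submatrix on $S$, let $v=(M_{ij})_{j\in S}$, and put $\zeta=\norm{N^Sv}$. Since
$M\succeq0$, we have $vv^\top\preceq M_{ii}M'\preceq2\rho M'$. Hence
$\ip{N^S}{M'}\ge\zeta^2/(2\rho)$. By \eqref{eq:gap}, \eqref{eq:comp}, and
Step~2,
\begin{align*}
0\le F(M)-F(M^0)
&=F_S(M')-F_S(M^S)+2g(v)-2g(v^0)-C(M_{ii}-M^0_{ii})\\
&\le-\frac{C\zeta^2}{4\rho}+K\sqrt{n/\rho}\,\zeta
-\frac c\rho\norm{v-p}^2-C\,\Gamma_{ii}+KC\rho\eps .
\end{align*}
The two terms in $\zeta$ sum to at most $Kn/C\le KC\rho\eps$. Also
$\norm{\Gamma e_i}^2\le\norm{v-p}^2+4\rho^2$ and $\rho\le KC\rho\eps$. This
proves \eqref{eq:row}. A union bound over $i$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Work on the events of Lemmas~\ref{lem:noise} and~\ref{lem:loo}. Let $M$ be any
maximizer of $F$, and put $\Gamma=M-P$. Write $\pi_i=\Pi e_i$ and
$z_i=e_i-\pi_i$, so that $\norm{\pi_i}^2\le\kappa d/n$ and $Pz_i=0$. Expanding
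$z_i^\top\Gamma z_j=z_i^\top Mz_j$ gives
\begin{equation}\label{eq:expand}
\Gamma_{ij}=z_i^\top Mz_j+\pi_i^\top\Gamma e_j+e_i^\top\Gamma\pi_j
-\pi_i^\top\Gamma\pi_j .
\end{equation}
By \eqref{eq:good}, the last term is at most $K\rho\eps$ in absolute value.
Taking $j=i$ and using $M\succeq0$, we get
$\Gamma_{ii}\ge-K\sqrt{d/n}\,\norm{\Gamma e_i}-K\rho\eps$. Substituting this in
\eqref{eq:row} and solving the quadratic inequality yields
\[
\norm{\Gamma e_i}^2\le KC\rho^2\eps+KC^2\rho^2d/n\le KC\rho^2\eps .
\]
So the two middle terms of \eqref{eq:expand} are at most
$K\rho\sqrt{\eps Cd/n}\le K\rho\eps$ in absolute value. Inequality
\eqref{eq:row} also gives $\Gamma_{ii}\le K\rho\eps$, and hence
$z_i^\top Mz_i\le K\rho\eps$. By Cauchy--Schwarz,
$|z_i^\top Mz_j|\le K\rho\eps$. We conclude that
\begin{equation}\label{eq:entry}
\max_{i,j}|\Gamma_{ij}|\le K\rho\eps\le\frac\rho{4\kappa}.
\end{equation}

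It remains to return to \eqref{reg}. Let $\mathcal B$ be the set of symmetric
matrices within $\rho/(3\kappa)$ of $P$ in every entry. Their entries lie in
$\mathcal I$, so inside $\mathcal B$ the two programs have the same feasible
points and the same objective. By \eqref{eq:entry}, $M$ is in the interior of
$\mathcal B$. It is thus a local maximizer of \eqref{reg}, and a global one by
concavity.

Let $P^*$ be any solution of \eqref{reg}. The segment from $M$ to $P^*$
consists of solutions. If $P^*\notin\mathcal B$, this segment would meet the
boundary of $\mathcal B$ at a maximizer of $F$, contradicting \eqref{eq:entry}.
So $P^*\in\mathcal B$, and $P^*$ maximizes $F$. The rank, norm, and entrywise
bounds now follow from \eqref{eq:good} and \eqref{eq:entry}. Finally,
$P^*_{ij}(1-P^*_{ij})\ge c\rho$, so \eqref{eq:elem} gives
\[
D(P\|P^*)\le\frac{K\norm{P^*-P}_F^2}{\rho n^2}\le\frac{KC^2\rho d}{n^2}.
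\qedhere
\]
\end{proof}

\end{document}
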